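# The Worst-Case Time of Validity of McKean–Vlasov Equations for Networks with Noisy Adaptive Edges

Claude

*Autonomous unpublished manuscript*

**Abstract.** McKean–Vlasov limits for networks whose edges obey their own stochastic differential equations are known on fixed time intervals, under Lipschitz-type conditions on the edges. We determine how far they extend when the neurons have additive (possibly zero) noise, the synaptic output is bounded by $\kappa$, and the activity enters each edge through its noise channel with signal-to-noise ratio at most $\theta$. On any digraph with in-degrees at most $D$, the error up to time $T$ is $O\big(\sqrt{(1+T)/D}\,e^{\lambda T}\big)$, where
$$\pi\lambda(\lambda-L)^2=\kappa^2\theta^2$$
and $L$ is a one-sided Lipschitz constant for the neuronal drift. Provided that an undriven edge is well posed, the bound requires no continuity in the edge variable and does not depend on its dimension. On every digraph of large constant in-degree, a network with noiseless neurons and one-layer linear synapses attains the bound up to the factor $\sqrt{1+T}$, until the error is of order one. The worst-case time of validity is therefore $(2\lambda)^{-1}\log D+O(\log\log D)$.

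## 1 Introduction

The classical theory of mean-field particle systems couples each particle to an independent copy of a limiting process and applies Gronwall's inequality [13]. This gives an error of order $n^{-1/2}$, multiplied by a factor that grows with time and with the Lipschitz constants of the model. In a network of neurons, much of the complexity lies in the synapses, which can have many internal variables, sharp thresholds and fast time scales. It is natural to ask which of these features really limit the mean-field description, and for how long that description can be trusted.

Avitabile and MacLaurin [1] attach a $d$-dimensional diffusion to each directed edge, driven by the presynaptic neuron. They obtain an autonomous McKean–Vlasov limit on a fixed time interval, without a rate, and apply it to chains of noisy linear filters that model transmission delays. They assume a one-sided Lipschitz edge drift and a bounded Lipschitz synaptic output.

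The closest quantitative result is due to Fournier and Zhou [6]. They treat scalar noisy edges on the complete graph, driven by both endpoints. For bounded Lipschitz coefficients they prove a root-mean-square error $C_Tn^{-1/2}$. Related limits, also under Lipschitz conditions, appear in [2, 3, 14]. The estimates in these works depend on the regularity of the edge dynamics, and do not improve with the edge noise.

For systems without edge variables, entropy methods and Girsanov's theorem can handle bounded measurable interactions, given a regular limiting density [9] or nondegenerate noise on the particles [10]. It is also known that mean-field approximations on graphs persist for logarithmic times [5], and that instabilities can destroy a mean-field approximation on that time scale [7].

This paper shows that noise on the edges alone gives a bound that is uniform over the edge dynamics, and it identifies the best exponent in that bound. Three numbers matter: the bound $\kappa$ on the synaptic output, the signal-to-noise ratio $\theta$ of an edge, and the one-sided Lipschitz constant $L$ of the neuronal drift. Let $\lambda$ be the unique solution of
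$$\pi\lambda(\lambda-L)^2=\kappa^2\theta^2,\qquad \lambda>\max(L,0).\tag{1.1}$$
Under the hypotheses of Section 2 we prove the following.

* On any digraph with in-degrees at most $D$, the error is at most $C\sqrt{(1+T)/D}\,e^{\lambda T}$. The edges may be driven by both endpoints, and the neurons need not be noisy (Theorem 3.1).
* On every digraph of large constant in-degree $D$, a delay chain with a single layer and rectified input has error at least $C^{-1}e^{\lambda T}/\sqrt D$, from time $2/\lambda$ until this quantity is of order one (Theorems 3.2 and 4.1). No longer chain or nonlinear synapse with the same constants has a larger exponent.
* When $L=0$ and the synaptic output depends only on the edge, the limit holds on a fixed time interval, uniformly over the edge dynamics, if the edge noise exceeds an explicit multiple of $(\log D)^{-3/2}$. Below this level uniformity fails (Corollary 3.3).

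Our hypotheses and those of [1, 6] are not nested. Those papers allow multiplicative noise on the neurons, and edge noise that vanishes or depends on the activity. We do not. Our extremal network has noiseless neurons, so we do not claim that $\lambda$ is optimal at a prescribed positive level of neuronal noise.

Equation (1.1) has a simple origin. Suppose that the activity is perturbed by $e^{\lambda t}$. The $L^2$ norm of the past perturbation is then at most $e^{\lambda t}/\sqrt{2\lambda}$. A bounded device that sees this signal through white noise can change its mean output by at most $\sqrt{2/\pi}\,\kappa\theta$ times that norm. Balancing the growth rates gives $\lambda=L+\kappa\theta/\sqrt{\pi\lambda}$.

The difficulty is that the true perturbation is random and correlated with the edges, and that a pathwise coupling of the edges is unavailable. Relative entropy copes with the correlation, but Pinsker's inequality loses the factor $\sqrt{2/\pi}$. We therefore split the perturbation at a deterministic envelope. Below the envelope we use stochastic control, which retains the sharp constant. Entropy is used only for the small excess.

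Section 2 describes the model and Section 3 states the main results. Section 4 treats delay chains and gives the extremal network. Section 5 reduces the theorems to six lemmas, which are proved in Section 6.

### 1.1 Notation

We write $\mathbb N_n=\{1,\dots,n\}$, $x^+=\max(x,0)$ and $\beta=\sqrt{2/\pi}$. The Euclidean norm is $|\cdot|$, and for a pair $v=(u,u')$ we set $|v|_*=\max(|u|,|u'|)$. For a random variable $X$ and a function $y$ of time,
$$\|X\|_2=\mathbb E\big[|X|^2\big]^{1/2},\qquad [y]_t=\Big(\int_0^t y(s)^2\,ds\Big)^{1/2}.$$
The constant $C$ may change from line to line.

## 2 Model Outline

Neuron $j\in\mathbb N_n$ receives edges from a deterministic set $N_j\subset\mathbb N_n\setminus\{j\}$ with $|N_j|\le D$. We call the digraph *$D$-regular* if $|N_j|=D$ for every $j$. The complete digraph has $D=n-1$. Nothing is assumed about the out-degrees, or about the size of $n$ relative to $D$.

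Neuron $j$ has a position $x^j$ in a Polish space $\mathcal E$ and an activity $u^j_t\in\mathbb R^c$. The edge $k\to j$ has a state $z^{jk}_t\in\mathbb R^d$. With $v^{jk}=(u^j,u^k)$, the dynamics is
$$du^j_t=\Big\{f^j(t,u^j_t)+\frac1D\sum_{k\in N_j}F^{jk}(v^{jk}_t,z^{jk}_t)\Big\}dt+\sigma^j\,dW^j_t,\tag{2.1}$$
$$dz^{jk}_t=G^{jk}(z^{jk}_t)\,dt+\gamma^{jk}(z^{jk}_t)\big\{g^{jk}(v^{jk}_t,z^{jk}_t)\,dt+dB^{jk}_t\big\}.\tag{2.2}$$
The $W^j$ and $B^{jk}$ are independent standard Brownian motions in $\mathbb R^c$ and $\mathbb R^d$, independent of the positions and initial states. All coefficients are Borel. Superscripts indicate dependence on positions, so that $F^{jk}=F(x^j,x^k,\cdot,\cdot)$, and so on. The matrices $\sigma^j$ and $\gamma^{jk}$ may be degenerate.

**Hypothesis 2.1.** The triples $\omega^j=(x^j,u^j_0,W^j)$ are independent. Given $\omega=(\omega^j)_{j\in\mathbb N_n}$, the variables $z^{jk}_0$ are independent, and $z^{jk}_0$ has law $q(x^j,x^k,u^j_0,u^k_0;\cdot)$ for a probability kernel $q$.

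Arbitrary deterministic positions and initial states are allowed. A random connection type can be stored as a constant coordinate of $z^{jk}$.

**Hypothesis 2.2.** The function $f^j$ is continuous in $(t,u)$ and locally Lipschitz in $u$, and $g^{jk}(0,\cdot)$ is bounded. There are constants $L_0\in\mathbb R$, $L_1\ge0$ and $\kappa,\theta>0$ such that, for all values of the arguments and positions,
$$\langle u-u',f^j(t,u)-f^j(t,u')\rangle\le L_0|u-u'|^2,$$
$$|F^{jk}(v,z)|\le\kappa,\qquad |F^{jk}(v,z)-F^{jk}(v',z)|\le L_1|v-v'|_*,$$
$$|g^{jk}(v,z)-g^{jk}(v',z)|\le\theta\,|v-v'|_*.$$
We set $L=L_0+L_1$ and define $\lambda$ by (1.1).

**Hypothesis 2.3.** For a Brownian motion $Y$, the undriven edge equation
$$dz_t=G^{jk}(z_t)\,dt+\gamma^{jk}(z_t)\,dY_t\tag{2.3}$$
has a pathwise unique global strong solution, which is a Borel function of the positions, $z_0$ and $Y$.

Hypothesis 2.3 is purely qualitative. No constant associated with $G$ or $\gamma$ enters our estimates.

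**Remark 2.4.** Consider an edge $dz=\tilde G(v,z)\,dt+\gamma\,dB$ with a constant scalar $\gamma>0$, and suppose that $\tilde G$ is $1$-Lipschitz in $v$. It has the form (2.2), with $G=\tilde G(0,\cdot)$ and $\theta=1/\gamma$. This is why we call $\theta$ a signal-to-noise ratio.

Since the noise in (2.1) is additive, that equation can be solved path by path. We may therefore regard $\omega$ as known at time zero. Solutions of (2.1)–(2.2) are understood in the weak sense.

## 3 Main Results

We first define the McKean–Vlasov system. Given $\omega$ and a prescribed continuous path $v$, let $Q^{jk}[v]$ be the law of the solution of (2.2) with $v$ in place of $v^{jk}$. The mean output of this edge is
$$R^{jk}_t[v]=\mathbb E^{Q^{jk}[v]}\big[F^{jk}(v_t,z_t)\big].$$
We seek processes $\bar u^j$, each a non-anticipating function of $\omega^j$ alone, such that $\bar u^j_0=u^j_0$ and
$$d\bar u^j_t=\big\{f^j(t,\bar u^j_t)+H^j_t\big\}dt+\sigma^jdW^j_t,\qquad H^j_t=\frac1D\sum_{k\in N_j}\mathbb E\big[R^{jk}_t[\bar v^{jk}]\,\big|\,\omega^j\big],\tag{3.1}$$
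where $\bar v^{jk}=(\bar u^j,\bar u^k)$. We write $\bar z^{jk}$ for a process whose conditional law given $\omega$ is $Q^{jk}[\bar v^{jk}]$.

If the digraph is $D$-regular and the $\omega^j$ are identically distributed, then (3.1) is a single McKean–Vlasov equation that does not depend on the digraph, as in [6]. Suppose also that $g$ and $q$ do not involve the postsynaptic activity, and that $F$ does not involve the presynaptic activity. Then (3.1) is the autonomous limit of [1], with the connectivity kernel absorbed into $F$. For deterministic positions, the integral over positions becomes a sum over $N_j$, as in the independent approximations of [8].

**Theorem 3.1.** *Assume Hypotheses 2.1–2.3. The system (2.1)–(2.2) has a weak solution, unique in law, and (3.1) has a unique solution. There is a constant $C$, depending only on $c$, $L_0/\lambda$ and $L_1/\lambda$, such that for all $j$ and all $T\ge0$,*
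$$\Big\|\sup_{t\le T}|u^j_t-\bar u^j_t|\Big\|_2\le C\,\frac\kappa\lambda\sqrt{\frac{1+\lambda T}{D}}\;e^{\lambda T}.\tag{3.2}$$
*Moreover, for every real Borel function $\phi$ with $|\phi|\le1$,*
$$\Big\|\frac1D\sum_{k\in N_j}\Big(\phi(\omega^j,\omega^k,z^{jk}_{[0,T]})-\mathbb E\big[\phi(\omega^j,\omega^k,\bar z^{jk}_{[0,T]})\,\big|\,\omega^j\big]\Big)\Big\|_2\le C\sqrt{\frac{1+\lambda T}{D}}\;e^{\lambda T}.\tag{3.3}$$

The conditional expectations in (3.3) are independent as $j$ varies. Averaging over $j$ and using (3.2) therefore gives the same rate for the pathwise empirical measure of edges and endpoints. The test functions need only be bounded, Borel in the edge path, and Lipschitz in the activity paths.

To state the converse, fix $c,\kappa,\theta,L$ and a $D$-regular digraph. Define $\operatorname{Err}(T)$ as the supremum of the left side of (3.2) over $j$ and over all models on this digraph that satisfy Hypotheses 2.1–2.3 with $L_0=L$ and $L_1=0$. In particular, the supremum runs over all edge dimensions $d$.

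**Theorem 3.2.** *There is a constant $C$, depending only on $c$ and $L/\lambda$, such that for every $D\ge C$, every $D$-regular digraph, and every $T$ with $2\le\lambda T\le\frac12\log D-C$,*
$$C^{-1}\,\frac\kappa\lambda\,\frac{e^{\lambda T}}{\sqrt D}\;\le\;\operatorname{Err}(T)\;\le\;C\sqrt{1+\lambda T}\;\frac\kappa\lambda\,\frac{e^{\lambda T}}{\sqrt D}.\tag{3.4}$$
*Consequently, for each sufficiently small fixed tolerance, the first time at which $\operatorname{Err}$ exceeds that tolerance is*
$$\frac{\log D}{2\lambda}+O(\log\log D).$$

We do not know whether the factor $\sqrt{1+\lambda T}$ can be removed. It has no effect on the following threshold.

**Corollary 3.3.** *Take $L=0$ and fix $c$, $\kappa$ and $T>0$. Consider any sequence of $D$-regular digraphs with $D\to\infty$, let $\theta=\theta_D$, and put*
$$\theta^*_D=\frac{\sqrt\pi}{\kappa}\Big(\frac{\log D}{2T}\Big)^{3/2}.$$
*If $\limsup\theta_D/\theta_D^*<1$, then $\operatorname{Err}(T)\to0$. If $\liminf\theta_D/\theta^*_D>1$, then $\liminf\operatorname{Err}(T)>0$.*

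In the setting of Remark 2.4, the critical amplitude of the edge noise is thus $\kappa\pi^{-1/2}(2T/\log D)^{3/2}$.

## 4 Application

### 4.1 Delay Chains

In [1, Section 4], a delay $\tau$ on the edge $k\to j$ is modelled by $l$ noisy filters in series:
$$dz^1=\frac l\tau(u^k-z^1)\,dt+\gamma_1dB^1,\qquad dz^r=\frac l\tau(z^{r-1}-z^r)\,dt+\gamma_rdB^r\quad(2\le r\le l).$$
The postsynaptic neuron receives a bounded function of $z^l$. If $\gamma_1>0$, this edge has the form (2.2) with $L_1=0$ and $\theta=l/(\tau\gamma_1)$. When the parameters vary with position, one takes the supremum.

Theorem 3.1 therefore gives the rate $D^{-1/2}$ for such networks, even with a Heaviside firing rate and noiseless neurons. The bound is unchanged if the layers after the first are replaced by any nonlinear system driven by $z^1$, as long as Hypothesis 2.3 holds.

### 4.2 An Extremal Neuronal Model

Given $\kappa,\theta,L$, define $\lambda$ by (1.1). For a steepness parameter $M\ge1$, consider the scalar network
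$$\frac{du^j_t}{dt}=Lu^j_t+\frac\kappa D\sum_{k\in N_j}\operatorname{erf}\big(M\sqrt\lambda\,z^{jk}_t\big),\qquad dz^{jk}_t=\big(-\lambda z^{jk}_t+\theta\,(u^k_t)^+\big)dt+dB^{jk}_t.\tag{4.1}$$
We take $u^j_0=0$, and independent centred Gaussian variables $z^{jk}_0$ of variance $1/(2\lambda)$.

The coefficients are globally Lipschitz, and each edge is driven only by its presynaptic neuron. Hypotheses 2.1–2.3 hold with $L_0=L$ and $L_1=0$. An undriven edge is a stationary centred Gaussian process and $\operatorname{erf}$ is odd, so the solution of (3.1) is $\bar u^j\equiv0$.

Let $\lambda_M$ be the larger root of
$$(\lambda_M-L)(\lambda_M+\lambda)=2\lambda(\lambda-L)\frac{M}{\sqrt{1+M^2}}.\tag{4.2}$$
Then $0\le1-\lambda_M/\lambda\le CM^{-2}$, with $C$ depending only on $L/\lambda$.

### 4.3 Results

**Theorem 4.1.** *There are positive constants $M_0,a_0,C$, depending only on $L/\lambda$, with the following property. Let $D\ge C$ and $M_0\le M\le\log D$, and consider (4.1) on any $D$-regular digraph. For every $j$, and every $t\ge2/\lambda$ such that $e^{\lambda_Mt}\le a_0\sqrt D$,*
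$$\mathbb E[u^j_t]\ge\frac{\kappa}{C\lambda}\frac{e^{\lambda_Mt}}{\sqrt D},\qquad \mathbb P\Big(u^j_t\ge\frac{\kappa}{C\lambda}\frac{e^{\lambda_Mt}}{\sqrt D}\Big)\ge1-Ce^{-\lambda t/C}.$$

For fixed $M$, the coefficients of (4.1) do not depend on $D$. By time $(2\lambda_M)^{-1}\log D$, most neurons have reached a macroscopic activity, although the limit equation predicts silence. Since $\lambda_M\uparrow\lambda$, the exponent in Theorem 3.1 cannot be lowered even if its constant is allowed to depend on the model.

## 5 Proof Outline

We begin with a normalisation. Replace $u_t$ by $(\lambda/\kappa)u_{t/\lambda}$ and $z_t$ by $z_{t/\lambda}$, and rescale the Brownian motions. The form of the system is preserved, and $(\kappa,\theta,L_0,L_1)$ becomes $(1,\kappa\theta\lambda^{-3/2},L_0/\lambda,L_1/\lambda)$. Unless stated otherwise, we assume from now on that
$$\kappa=\lambda=1,\qquad L<1,\qquad\theta=\sqrt\pi\,(1-L).\tag{5.1}$$
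Constants depend only on $c,L_0,L_1$.

The first lemma is a standard consequence of time change. It is the source of the number $\pi$ in (1.1).

**Lemma 5.1.** *If $U$ is a continuous local martingale with $U_0=0$ and $\langle U\rangle_t\le a^2$ for a constant $a\ge0$, then*
$$\mathbb E\big|e^{U_t-\langle U\rangle_t/2}-1\big|\le\beta a.$$

**Lemma 5.2.** *The existence and uniqueness assertions of Theorem 3.1 hold.*

The next lemma takes the place of Gronwall's inequality.

**Lemma 5.3.** *Let $L'\in\mathbb R$, $K>0$ and $\eta\ge0$, and let $\nu>\max(L',0)$ solve $2\nu(\nu-L')^2=K^2$. Suppose that $y\ge0$ is absolutely continuous, $y(0)=0$, and $\dot y\le L'y+K[y]_t+\eta$ almost everywhere. Then $y(t)\le\eta e^{\nu t}/\nu$.*

Write $\delta^j=u^j-\bar u^j$. Since $F$ is bounded, $|\delta^j_t|\le2te^{|L_0|t}$. For a deterministic continuous envelope $\epsilon\ge0$, define the excess and its size by
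$$r^j_t=\big(|\delta^j_t|-\epsilon(t)\big)^+,\qquad\rho(t)=\max_j\|r^j_t\|_2.$$
The main estimate charges the envelope at the sharp constant $\beta$, and only the excess at a larger constant.

**Lemma 5.4.** *Fix $j$ and $t$. For $k\in N_j$, let $\phi^k$ be a Borel function with values in the unit ball of $\mathbb R^c$, and set*
$$\Delta=\frac1D\sum_{k\in N_j}\Big(\phi^k(\omega^j,\omega^k,z^{jk}_{[0,t]})-\mathbb E\big[\phi^k(\omega^j,\omega^k,\bar z^{jk}_{[0,t]})\,\big|\,\omega^j\big]\Big).$$
*For any envelope $\epsilon$ and any $A\ge4$, with $b=\beta\theta[\epsilon]_t$,*
$$\Big\|\Big(|\Delta|-b-\frac A{\sqrt D}\Big)^+\Big\|_2\le12\,\theta[\rho]_t+\frac{12}{\sqrt D}\big(6+3b\sqrt D\big)^{c/2}e^{-A^2/128}.$$

**Proof of Theorem 3.1.** Fix $T$ and $A\ge4$. Let $\epsilon$ solve the Lipschitz Volterra equation
$$\dot\epsilon=L\epsilon+b(t)+A/\sqrt D,\qquad b(t)=\beta\theta[\epsilon]_t,\qquad\epsilon(0)=0.$$
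It is nonnegative, since its derivative is positive wherever it vanishes. By (5.1), $\beta\theta=\sqrt2(1-L)$, so Lemma 5.3 applies with $\nu=1$. It gives
$$\epsilon(t)\le Ae^t/\sqrt D,\qquad b(t)\le(1-L)Ae^t/\sqrt D.\tag{5.2}$$

Let $\Delta^j_t=D^{-1}\sum_{k\in N_j}F^{jk}(\bar v^{jk}_t,z^{jk}_t)-H^j_t$. This is of the form treated in Lemma 5.4. The neuronal noise cancels in $\delta^j$, and Hypothesis 2.2 gives, for almost every $t$,
$$\frac d{dt}|\delta^j_t|\le L_0|\delta^j_t|+\frac{L_1}D\sum_{k\in N_j}\max\big(|\delta^j_t|,|\delta^k_t|\big)+|\Delta^j_t|.$$
Where $r^j>0$ we have $|\delta^j|=\epsilon+r^j$, and each maximum is at most $\epsilon+r^j+r^k$. Subtracting the equation for $\epsilon$ and integrating,
$$\sup_{s\le t}r^j_s\le\int_0^t\Big\{|L|r^j_s+\frac{L_1}D\sum_{k\in N_j}r^k_s+\Big(|\Delta^j_s|-b(s)-\frac A{\sqrt D}\Big)^+\Big\}ds.$$
By Minkowski's inequality, Lemma 5.4 and (5.2), for $t\le T$,
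$$\Big\|\sup_{s\le t}r^j_s\Big\|_2\le y(t):=\int_0^t\big\{(|L|+L_1)\rho(s)+12\theta[\rho]_s+\eta\big\}ds,$$
where
$$\eta=\frac{12}{\sqrt D}\big(6+3(1-L)Ae^T\big)^{c/2}e^{-A^2/128}.$$
In particular $\rho\le y$. Lemma 5.3, with $L'=|L|+L_1$ and $K=12\theta$, then gives $y(T)\le\eta e^{\nu T}/\nu$, where $\nu$ depends only on $L_0$ and $L_1$.

Choose $A=C\sqrt{1+T}$ with $C$ large enough that $y(T)\le D^{-1/2}$. Since $|\delta^j|\le\epsilon+r^j$, (3.2) follows from (5.2).

For (3.3), apply Lemma 5.4 with $t=T$, $\epsilon=0$ and $A=4$. In this case $\rho(s)=\max_k\|\delta^k_s\|_2$, and (3.2) gives $[\rho]_T\le C\sqrt{1+T}\,e^T/\sqrt D$. ∎

We turn to the network (4.1), for which we construct an approximate subsolution. Write $S(z)=\operatorname{erf}(Mz)$ and $\mu=\lambda_M$. Choose $M_0\ge1$ so that
$$(1+L^+)/2\le\mu\le1\qquad\text{for }M\ge M_0.\tag{5.3}$$
All constants below are uniform in $M\ge M_0$. The edges decompose as
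$$z^{jk}_t=\zeta^{jk}_t+y^k_t,\qquad y^k_t=\theta\int_0^te^{-(t-s)}(u^k_s)^+ds,$$
where the $\zeta^{jk}$ are independent stationary Ornstein–Uhlenbeck processes of variance $1/2$. A Gaussian integration gives
$$\psi(y):=\mathbb E\big[S(\zeta^{jk}_t+y)\big]=\operatorname{erf}\Big(\frac{My}{\sqrt{1+M^2}}\Big).$$
The response of neuron $j$ to its undriven edges is
$$\xi^j_t=\frac1D\sum_{k\in N_j}\int_0^te^{L(t-s)}S(\zeta^{jk}_s)\,ds.$$
The processes $\xi^j$ are independent, identically distributed and symmetric, and
$$\|\xi^j_t\|_2\le te^{L^+t}/\sqrt D.\tag{5.4}$$

Define a deterministic function $m$, with $m(0)=0$, by the closed system
$$\begin{gathered}\underline y^k_t=\theta\int_0^te^{-(t-s)}\big(\xi^k_s+m(s)\big)^+ds,\qquad\Psi(t)=\mathbb E\big[\psi(\underline y^k_t)\big],\\ \dot m=Lm+J(t),\qquad J(t)=\big((1-D^{-1/8})\Psi(t)-D^{-3/4}\big)^+.\end{gathered}\tag{5.5}$$
This is again a Lipschitz Volterra equation. Its solution is nonnegative and depends on the digraph only through $D$.

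**Lemma 5.5.** *If $D$ is large enough and $M_0\le M\le\log D$, then for all $j$ and all $t\le(\log D)^2$,*
$$\mathbb E\big[(\xi^j_t+m(t)-u^j_t)^+\big]\le1/D.$$

**Lemma 5.6.** *There are $a_0\in(0,1)$ and $C$ such that, for all large $D$ and all $M\ge M_0$,*
$$m(t)\ge C^{-1}e^{\mu t}/\sqrt D\qquad\text{whenever }t\ge2\text{ and }e^{\mu t}\le a_0\sqrt D.$$

**Proof of Theorem 4.1.** By (5.3), the times in question are at most $\log D$. Since $\xi^j$ is centred, Lemma 5.5 gives $\mathbb E[u^j_t]\ge m(t)-1/D$. The first claim follows from Lemma 5.6. For the second, Markov's inequality and (5.4) give
$$\mathbb P\big(u^j_t<m(t)/2\big)\le\frac{2\,(\|\xi^j_t\|_2+1/D)}{m(t)}\le C(1+t)e^{-(\mu-L^+)t},$$
and $\mu-L^+\ge(1-L^+)/2>0$. ∎

**Proof of Theorem 3.2.** The upper bound is (3.2). For the lower bound, use Theorem 4.1 with $M=\log D$, placing the network in the first coordinate if $c>1$. For $T\le\log D$ we have $(1-\mu)T\le C/\log D$, so $e^{\mu T}$ and $e^T$ are comparable. This proves (3.4).

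The function $\operatorname{Err}$ is nondecreasing. By (3.4), it tends to zero at $T=\frac12\log D-\log\log D$, and it is bounded below by a positive constant at $T=\frac12\log D-C$. The last assertion follows. ∎

**Proof of Corollary 3.3.** In the original units, (1.1) with $L=0$ reads
$$\lambda T=\tfrac12(\theta/\theta^*_D)^{2/3}\log D.$$
The class of models increases with $\theta$. It is therefore enough to treat $\lambda T=(\frac12\pm\varepsilon)\log D$ for small fixed $\varepsilon>0$. With the minus sign, (3.2) gives $\operatorname{Err}(T)\to0$.

With the plus sign, take (4.1) with $M=\log D$ and pass to the units (5.1). The final time becomes $T'=(\frac12+\varepsilon)\log D$. Define $t_1$ by $e^{\mu t_1}=a_0\sqrt D$, so that $t_1=\frac12\log D+O(1)$. Lemma 5.6 gives $m(t_1)\ge C^{-1}$, and $m$ is nondecreasing because $L=0$. For $t_1+1\le t\le T'$,
$$\underline y^k_t\ge\frac\theta e\Big(m(t_1)-\int_{t-1}^t|\xi^k_s|\,ds\Big).$$
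The function $\psi$ is increasing and $2$-Lipschitz, and $\psi(y)\ge\operatorname{erf}(y/\sqrt2)$ for $y\ge0$. By (5.4), $\Psi(t)$ and $J(t)$ are therefore bounded below by a positive constant on this interval, for large $D$.

Hence $m(T')\ge C^{-1}\varepsilon\log D$, and Lemma 5.5 gives a bound of the same order for $\mathbb E[u^j_{T'}]$. Returning to the original units multiplies it by $\kappa/\lambda=\kappa T/T'$. The result is bounded below independently of $D$. ∎

## 6 Proof Details

Subsection 6.1 proves Lemmas 5.1 and 5.2, and Subsection 6.2 proves Lemmas 5.3 and 5.4. The last two subsections concern the extremal network. We use Girsanov's theorem and the Dambis–Dubins–Schwarz theorem in their usual forms [12].

### 6.1 Existence and Uniqueness

**Proof of Lemma 5.1.** On an extension of the probability space, $U_t=w_\tau$, where $w$ is a Brownian motion and $\tau=\langle U\rangle_t\le a^2$ is a stopping time of the time-changed filtration. The process $|e^{w_s-s/2}-1|$ is a submartingale. By optional stopping,
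$$\mathbb E\big|e^{w_\tau-\tau/2}-1\big|\le\mathbb E\big|e^{w_{a^2}-a^2/2}-1\big|=2\,\mathbb P\big(|w_1|\le a/2\big)\le\beta a.\qquad∎$$

**Proof of Lemma 5.2.** Fix $T$ and condition on $\omega$. Let $\mathbb P_0$ be the law under which the $z^{jk}_0$ are as in Hypothesis 2.1, and the $Y^{jk}$ are independent Brownian motions, independent of the initial states. Let $z^{jk}$ solve (2.3) driven by $Y^{jk}$.

Given these edge paths, (2.1) is an ordinary differential equation for the variables $u^j-\sigma^jW^j$. It is measurable in time and locally Lipschitz in the state. Moreover,
$$\frac d{dt}|u^j_t-\sigma^jW^j_t|\le L_0|u^j_t-\sigma^jW^j_t|+|f^j(t,\sigma^jW^j_t)|+1.$$
So it has a unique solution, bounded on $[0,T]$ by a function of $\omega$. We always regard $u$ and $z$ as these fixed functionals of $(\omega,z_0,Y)$.

Call an array $h=(h^{jk})$ *admissible* if it is measurable in $\omega$ and, for each $\omega$, progressive and bounded on $[0,T]$. For such an array, define $\mathbb P[h]$ by
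$$\frac{d\mathbb P[h]}{d\mathbb P_0}=\exp\sum_j\sum_{k\in N_j}\Big(\int_0^T\langle h^{jk}_s,dY^{jk}_s\rangle-\frac12\int_0^T|h^{jk}_s|^2ds\Big).$$
We use the same symbol after integrating over $\omega$. Under $\mathbb P[h]$, the law of $(\omega,z_0)$ is unchanged, and the processes $Y^{jk}-\int_0^\cdot h^{jk}_sds$ are independent Brownian motions.

The array $g^{jk}_s:=g^{jk}(v^{jk}_s,z^{jk}_s)$ is admissible, and $\mathbb P=\mathbb P[g]$ is a weak solution of (2.1)–(2.2). Conversely, given any weak solution, put $Y^{jk}=B^{jk}+\int_0^\cdot g^{jk}_sds$ and reverse the change of measure. Pathwise uniqueness for (2.3) identifies $z$, and hence $u$, with the functionals above. So the solution has law $\mathbb P$.

The same construction for a single edge gives $Q^{jk}[v]$. The density of $Q^{jk}[v']$ relative to $Q^{jk}[v]$ up to time $t$ is the exponential martingale of a process whose quadratic variation is at most $\theta^2[\,|v-v'|_*]_t^2$. Lemma 5.1 therefore gives
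$$\big|R^{jk}_t[v]-R^{jk}_t[v']\big|\le L_1|v_t-v'_t|_*+\beta\theta\,[\,|v-v'|_*]_t.\tag{6.1}$$

Now apply Picard iteration to (3.1). Start from $H^j=0$, and at each step compute $H^j$ from the previous iterate. Let $e_i(t)$ be the supremum, over $j$, $\omega^j$ and $s\le t$, of the distance between iterates $i$ and $i+1$. Then $e_0(T)\le Te^{|L_0|T}$, and (6.1) gives
$$e_{i+1}(t)\le e^{|L_0|T}\big(L_1+\beta\theta\sqrt T\big)\int_0^te_i(s)\,ds.$$
The iterates converge uniformly, and by (6.1) their limit solves (3.1). Any two solutions differ by a bounded amount, so the same inequality proves uniqueness. ∎

### 6.2 Controlling the Fluctuations of the Synaptic Input

**Proof of Lemma 5.3.** Put $V=y^2+(\nu-L')[y]_t^2$. Since $K=(\nu-L')\sqrt{2\nu}$,
$$2Ky[y]_t\le(\nu-L')\big(y^2+2\nu[y]_t^2\big).$$
It follows that
$$\dot V\le2L'y^2+2Ky[y]_t+2\eta y+(\nu-L')y^2\le2\nu V+2\eta\sqrt V.$$
As $V(0)=0$, we obtain $y\le\sqrt V\le\eta(e^{\nu t}-1)/\nu$. ∎

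**Proof of Lemma 5.4.** We work on $[0,t]$. Write
$$X^k=\phi^k(\omega^j,\omega^k,z^{jk}_{[0,t]}),\qquad\bar X^k=\mathbb E^{Q^{jk}[\bar v^{jk}]}[X^k],\qquad\bar g^k_s=g^{jk}(\bar v^{jk}_s,z^{jk}_s).$$
Then $\bar X^k$ is a function of $(\omega^j,\omega^k)$, and $D\Delta=\sum_k\big(X^k-\mathbb E[\bar X^k\,|\,\omega^j]\big)$.

*Step 1: drifts below the envelope.* Let $h$ be any admissible array such that
$$|h^{jk}_s-\bar g^k_s|\le\theta\epsilon(s)\qquad(k\in N_j,\ s\le t).\tag{6.2}$$
It may depend on the history of the entire network. We claim that, for all $p\in\mathbb R^c$,
$$\mathbb E^{\mathbb P[h]}\big[e^{D\langle p,\Delta\rangle}\big]\le\exp\big(Db|p|+D|p|^2\big).\tag{6.3}$$

Fix $\omega$ and $k$. Under $\mathbb P_0$, in the filtration generated by $z^{jk}_0$ and $Y^{jk}$ alone, consider the backward equation
$$dV^k_s=\langle Z^k_s,\,dY^{jk}_s-\bar g^k_s\,ds\rangle-\theta\epsilon(s)|Z^k_s|\,ds,\qquad V^k_t=e^{\langle p,X^k\rangle}.\tag{6.4}$$
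Equations of this form describe worst-case expectations under drift uncertainty, as in Chen and Epstein [4]. The terminal value is bounded, and the driver is uniformly Lipschitz in $Z^k$ and vanishes at $Z^k=0$. Under these conditions, the theorem of Pardoux and Peng [11] gives an adapted solution with $\sup_s|V^k_s|^2$ and $\int_0^t|Z^k_s|^2ds$ integrable.

Let $Q^*$ be the law of this one edge when $Y^{jk}$ has drift $\bar g^k+\theta\epsilon Z^k/|Z^k|$, with the convention $0/0=0$. Under $Q^*$, the process $V^k$ is a local martingale. It is a true martingale, because its supremum and the density of $Q^*$ both lie in $L^2(\mathbb P_0)$. In particular $e^{-|p|}\le V^k\le e^{|p|}$.

By Lemma 5.1, $|\mathbb E^{Q^*}[X^k]-\bar X^k|\le b$. Hoeffding's lemma states that $\log\mathbb E[e^{X}]\le\mathbb E[X]+a^2/2$ whenever $|X|\le a$. Hence
$$\mathbb E[V^k_0\,|\,\omega]=\mathbb E^{Q^*}\big[e^{\langle p,X^k\rangle}\big]\le\exp\big(\langle p,\bar X^k\rangle+b|p|+|p|^2/2\big).\tag{6.5}$$

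Now consider all the $V^k$ in the full filtration, under $\mathbb P[h]$. By (6.2) and (6.4), the drift of $V^k$ is
$$\langle Z^k,h^{jk}-\bar g^k\rangle-\theta\epsilon|Z^k|\le0.$$
Different $V^k$ are driven by different Brownian motions, so their covariations vanish. They are positive and bounded, so their product is a supermartingale by Itô's formula. Each $V^k_0$ is a function of $z^{jk}_0$, and these variables are independent given $\omega$. Using (6.5),
$$\mathbb E^{\mathbb P[h]}\Big[\exp\sum_k\langle p,X^k-\bar X^k\rangle\,\Big|\,\omega\Big]\le\exp\big(Db|p|+D|p|^2/2\big).$$
Finally, given $\omega^j$, the $\bar X^k$ are independent and bounded by one. A second application of Hoeffding's lemma proves (6.3).

*Step 2: a tail bound.* Keep $h$ as in Step 1. For a unit vector $e$ and $x\ge0$, (6.3) implies
$$\mathbb P[h]\big(\langle e,\Delta\rangle>b+x/\sqrt D\big)\le e^{-x^2/4}.$$
Put $\chi=(2+b\sqrt D)^{-1}$. The unit sphere has a $\chi$-net with at most $\mathcal N=(3/\chi)^c=(6+3b\sqrt D)^c$ points. Suppose that $|\Delta|>b+x/\sqrt D$ with $x\ge4$. Since $\chi\le1/2$ and $\chi b\le D^{-1/2}$, some point $e$ of the net satisfies
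$$\langle e,\Delta\rangle\ge(1-\chi)|\Delta|>b+\frac{x/2-1}{\sqrt D}\ge b+\frac{x}{4\sqrt D}.$$
Thus $\Xi=(\sqrt D\,|\Delta|-b\sqrt D-A)^+$ satisfies, for all $x\ge0$,
$$\mathbb P[h](\Xi>x)\le\mathcal Ne^{-(A+x)^2/64}\le\mathcal Ne^{-A^2/64}e^{-x^2/64}.$$
Integrating this tail gives
$$\mathbb E^{\mathbb P[h]}\big[e^{\Xi^2/128}\big]\le1+\mathcal Ne^{-A^2/64}.\tag{6.6}$$

*Step 3: the excess.* For $k\in N_j$, let $h^{jk}_s$ be the projection of the true drift $g^{jk}_s$ onto the closed ball with centre $\bar g^k_s$ and radius $\theta\epsilon(s)$. On all other edges let $h=g$. Then (6.2) holds, and Hypothesis 2.2 gives
$$|g^{jk}_s-h^{jk}_s|\le\theta\max(r^j_s,r^k_s).$$
By Girsanov's theorem, the relative entropy of the true law satisfies
$$\operatorname{Ent}\big(\mathbb P\,\big|\,\mathbb P[h]\big)=\frac12\sum_{k\in N_j}\mathbb E\int_0^t|g^{jk}_s-h^{jk}_s|^2ds\le D\theta^2[\rho]_t^2.$$
Apply the entropy inequality $\mathbb E^P[X]\le\operatorname{Ent}(P|Q)+\log\mathbb E^Q[e^X]$ to $X=\Xi^2/128$. With (6.6), it gives
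$$\mathbb E[\Xi^2]\le128\big(D\theta^2[\rho]_t^2+\mathcal Ne^{-A^2/64}\big).$$
Dividing by $D$ and taking square roots proves the lemma, since $\sqrt{128}<12$. ∎

### 6.3 Comparing the Extremal Network to the Subsolution

**Proof of Lemma 5.5.** Define
$$\Sigma^j_t=\frac1D\sum_{k\in N_j}\big\{S(\zeta^{jk}_t+\underline y^k_t)-S(\zeta^{jk}_t)\big\}.$$
The process $\underline y^k$ depends only on the undriven edges entering $k$, and $j\notin N_j$. The summands are therefore independent, whatever the digraph. Each takes values in $[0,2]$ and has mean $\Psi=\Psi(t)$, so its second moment is at most $2\Psi$.

Suppose that $\Psi>0$. Using $e^{-s}\le1-s+s^2/2$ for $s\ge0$ in Chernoff's bound, we get
$$\mathbb P\big(\Sigma^j_t\le\Psi-x\big)\le\exp\big(-Dx^2/(4\Psi)\big).$$
Take $x=D^{-1/8}\Psi+D^{-3/4}$, so that $x^2\ge4\Psi D^{-7/8}$ and $J(t)=(\Psi-x)^+$. Since $J\le1$ and $\Sigma^j\ge0$,
$$\mathbb E\big[(J(t)-\Sigma^j_t)^+\big]\le\exp(-D^{1/8}).\tag{6.7}$$
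This also holds when $\Psi=0$, because then $J(t)=0$.

The difference $w^j=\xi^j+m-u^j$ starts from zero and satisfies
$$\dot w^j=Lw^j+(J-\Sigma^j)+\frac1D\sum_{k\in N_j}\big\{S(\zeta^{jk}+\underline y^k)-S(\zeta^{jk}+y^k)\big\}.$$
As $S$ is increasing and $2M$-Lipschitz, the $k$th summand at time $t$ is at most
$$2M(\underline y^k_t-y^k_t)^+\le2M\theta\int_0^te^{-(t-s)}(w^k_s)^+ds.$$
Let $\varrho(t)=\max_j\sup_{s\le t}\mathbb E[(w^j_s)^+]$. By (6.7),
$$\varrho(t)\le\int_0^t\big\{CM\varrho(s)+\exp(-D^{1/8})\big\}ds.$$
Gronwall's inequality gives $\varrho(t)\le t\exp(CMt-D^{1/8})$. For $M\le\log D$ and $t\le(\log D)^2$, this is at most $1/D$ once $D$ is large. ∎

### 6.4 Growth of the Subsolution

**Proof of Lemma 5.6.** Drop the index $k$, and write
$$a(t)=e^{\mu t}/\sqrt D,\qquad\ell(t)=\mathbb E[\underline y_t],\qquad\alpha=\psi'(0)=\frac{2M}{\sqrt{\pi(1+M^2)}}.$$
By (4.2) and (5.1),
$$\alpha\theta=(\mu-L)(\mu+1).\tag{6.8}$$
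Both $\alpha$ and $\mu-L$ are bounded above and away from zero. Also $\alpha y-Cy^2\le\psi(y)\le\alpha y$ for $y\ge0$. Since $\xi$ is centred and $m\ge0$,
$$\theta m\le\dot\ell+\ell=\theta\,\mathbb E\big[(\xi_t+m)^+\big]\le\theta m+\theta\|\xi_t\|_2.\tag{6.9}$$
Set $\Lambda=\theta m+(\mu-L)\ell$. Equations (5.5), (6.8) and (6.9) give
$$\theta(J-\alpha\ell)\le\dot\Lambda-\mu\Lambda\le\theta(J-\alpha\ell)+C\|\xi_t\|_2.\tag{6.10}$$

*An upper bound.* We have $J\le\alpha\ell$. By (5.3) and (5.4), the ratio $\|\xi_t\|_2/a(t)$ is bounded and integrable on $[0,\infty)$, uniformly in $D$ and $M$. So (6.10) gives $\Lambda\le Ca$. It follows that $m$, $\ell$ and $\|\underline y_t\|_2$ are all at most $Ca(t)$. Using $D^{-3/4}\le D^{-1/4}a$ and the lower bound on $\psi$, we deduce that
$$J\ge\alpha\ell-Ca\,(a+D^{-1/8}).\tag{6.11}$$

*The initial seed.* We have $\xi_s=D^{-1}\sum_{i=1}^DI^i_s$, where the $I^i_s$ are independent symmetric copies of $\int_0^se^{L(s-r)}S(\zeta_r)\,dr$. Condition on their absolute values. Khintchine's inequality, followed by the Cauchy–Schwarz inequality, gives
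$$\mathbb E[\xi_s^+]=\tfrac12\mathbb E|\xi_s|\ge\frac1{CD}\,\mathbb E\Big[\Big(\sum_i|I^i_s|^2\Big)^{1/2}\Big]\ge\frac{\mathbb E|I^1_s|}{C\sqrt D}.$$
The event that $\zeta\ge1$ throughout $[0,1]$ has positive probability. On this event, $I^1_s\ge se^{-|L|}\operatorname{erf}(1)$ for $s\le1$. Since $m\ge0$,
$$\ell(1)\ge\frac\theta e\int_0^1\mathbb E[\xi^+_s]\,ds\ge\frac1{C\sqrt D}.$$
Thus $\Lambda(1)/a(1)\ge2\eta_0$ for a constant $\eta_0>0$.

*Amplification.* By (6.10) and (6.11), the derivative of $\Lambda/a$ is at least $-C(a+D^{-1/8})$. Hence, for $t\ge1$,
$$\Lambda(t)/a(t)\ge2\eta_0-Ca(t)-CtD^{-1/8}.$$
If $a(t)\le a_0<1$, then $t\le\log D$. For small $a_0$ and large $D$, we therefore have $\Lambda(t)\ge\eta_0a(t)$ at all such times $t\ge1$.

Finally, let $t\ge2$ with $a(t)\le a_0$. By (6.9), $\ell(s)\ge e^{-1}\ell(t-1)$ for $s\in[t-1,t]$. Using $J\ge0$ and then (6.11),
$$m(t)\ge e^{-|L|}\Big(m(t-1)+\int_{t-1}^tJ(s)\,ds\Big)\ge C^{-1}\Lambda(t-1)-Ca(t)\big(a_0+D^{-1/8}\big).$$
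Here $\Lambda(t-1)\ge\eta_0e^{-1}a(t)$. Decreasing $a_0$ and increasing $D$ if necessary, we conclude that $m(t)\ge C^{-1}a(t)$. ∎
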